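\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\LARGE\textbf{Radical versus Incremental Innovation among Case-based Decision-makers on Networks}}\\[5mm]
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
In the case-based diffusion model of \citet{leung}, the adoption curves of a radical and an incremental innovation cross at most once, provided that all social ties are equal and all individuals receive the same payoff. This paper relaxes both restrictions and strengthens the conclusion. With common payoffs, the result holds on every network in which the attention paid to a more demanding individual weakly falls as the observer becomes less demanding. When that attention is constant, the result holds for all aspiration levels, similarities and launch dates if and only if the ratio of the two products' cumulative gains weakly rises in favor of the incremental one. In these cases, once the incremental innovation is ahead, its lead in time never falls more than one period below an earlier value. For two classes of heterogeneous payoffs, I also determine which complete networks with weakly falling attention preserve the result.
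\end{abstract}

\newpage

\section{Introduction}

A firm that compares two new products usually sees only the beginning of their diffusion. It therefore needs to know which leads last and which can be reversed. This paper studies the question for a radical innovation, which is much better than the incumbent product but unfamiliar, and an incremental innovation, which offers less but is easier to judge.

I work in the model of \citet{leung}, which builds on the case-based decision theory of \citet{gs95,gs96,gs97}. Individuals add up their own and their neighbors' past experiences, weighted by similarity and measured against an aspiration level, and buy the product with the higher total. The main result of \citet[Proposition~3]{leung} is a single-crossing property: the radical innovation may lead at first and be overtaken, but it never retakes the lead. I call such a recapture a \emph{comeback}.

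That result assumes that any two individuals have a tie of the same strength and that a product gives everyone the same payoff. Leung notes that it extends by continuity to small payoff differences, and sketches how large ones can overturn it. His analysis of other networks concerns one product at a time. This leaves open which networks and payoffs rule out comebacks, and what happens to the size of the lead after the crossing.

The results are as follows. First, I identify the networks on which diffusion proceeds in order of aspiration. Call a network \emph{ranked} if the share of attention given to a more demanding individual weakly falls as the observer becomes less demanding. On a ranked network every product is adopted in order of aspiration, at dates given by an explicit recursion. On any other complete network this order fails for some product, aspiration levels and launch date.

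Second, and this is the main result, I rule out comebacks in three settings, each of which contains that of \citet{leung}. The first is any ranked network with common payoffs. The second is any \emph{assortative} network, a subclass that includes ties decaying exponentially with the distance between groups, when more demanding individuals gain weakly more from the radical innovation, both in absolute terms and relative to the incremental one. The third is any \emph{flat} network, where the attention given to an individual is the same for all less demanding observers, when the ratio of incremental to radical cumulative gains weakly rises along the order of adoption. The last two settings place no bound on the dispersion of payoffs.

The conclusion is also stronger than single crossing. If the incremental innovation reaches some group $d\geq1$ periods before the radical one, it reaches every later group at least $d-1$ periods before. This is new even with equal ties and common payoffs, and $d-1$ cannot be replaced by $d$.

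Third, I give converses in which the aspiration levels, the similarities and the launch date are free to vary. On a flat network the condition on cumulative gains is necessary as well as sufficient. Among complete ranked networks, assortativity is necessary for the payoffs of the second setting, and flatness is necessary if all proportional gains are to be covered.

The dependence of adoption on accumulated experience relates the model to the social learning model of \citet{young}, who uses the acceleration of an adoption curve to distinguish between diffusion mechanisms. Long-run adoption is governed by a threshold condition of the kind studied by \citet{granovetter} and \citet{morris}. \citet{fibich} compare adoption curves in the discrete Bass model and show that their order can change over time. The difficulty specific to the present problem is that, at the moment of overtaking, the incremental innovation has more consumers but has generated fewer cases. A comparison by monotonicity is thus not available. I deal with this by evaluating the history of the radical innovation with the characteristics of the incremental one.

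Section~2 describes the model and Section~3 derives the adoption dates. Section~4 contains the main result and its converse for payoffs. Section~5 treats the conditions on the network, and Section~6 concludes. Proofs are in the Appendix.

\section{Model Setup}

The model is that of \citet{leung}, with a general network and a general launch date. There are $N$ individuals, an incumbent product $p_c$ and a new product $p_n$. In each period $t=0,1,2,\dots$ every individual consumes one product, and $D^t$ is the set of those who consume $p_n$.

\paragraph{Individuals} The population consists of $G\geq2$ nonempty groups $N_1,\dots,N_G$ with aspiration levels $H_1>\dots>H_G$. Individuals are numbered so that earlier groups come first. I write $B_k=N_1\cup\dots\cup N_{k-1}$ for those who are more demanding than group $k$. A case $(j,p',v)$ records that $j$ consumed $p'$ and received $v$. Given the list $C_t$ of all cases from periods before $t$, an individual $i\in N_k$ assigns to product $p$ the value
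\begin{equation*}
U_i^t(p)=\sum_{(j,p',v)\in C_t}s_{i,j}\,s_{p,p'}\,(v-H_k).
\end{equation*}
The social network has $s_{i,i}=1$ and $s_{i,j}\in[0,1]$, and may be directed. Everyone outside $N_1$ has a positive tie to at least one more demanding individual. The share of $i$'s attention that goes to $j$ is $P_{i,j}=s_{i,j}/\sum_m s_{i,m}$. The network is \emph{complete} if all ties are positive, and \emph{uniform} if $s_{i,j}=s>0$ for all $i\neq j$.

\paragraph{Products} The incumbent product pays $v_L\in(H_2,H_1)$, and the new product pays $v_{Hj}\geq H_1$ to individual $j$. Each product has similarity $1$ to itself, while $s_{p_n,p_c}=s_p\in(0,1)$ and $s_{p_c,p_n}=0$. It is convenient to write
\begin{equation*}
g_j=v_{Hj}-v_L>0,\qquad \kappa=1-s_p\in(0,1),\qquad a_k=v_L-H_k .
\end{equation*}
Thus $g_j$ is $j$'s gain, $\kappa$ measures how unfamiliar the product is, and $0<a_2<\dots<a_G$. A product specification is a pair $(g,\kappa)$. Payoffs are \emph{common} if $g_j$ does not depend on $j$.

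\paragraph{Timeline} The new product is launched in period $L\geq1$, and everyone consumes $p_c$ before then. From period $L$ onward, $i$ consumes $p_n$ exactly when $U_i^t(p_n)>U_i^t(p_c)$. \citet{leung} takes $L=1$.

\paragraph{Networks} I use three nested classes of networks.
\begin{enumerate}
\item The network is \emph{ranked} if $P_{i,j}\geq P_{i',j}$ whenever $i\in N_k$, $i'\in N_l$, $k\leq l$ and $j\in B_k$. All members of $N_k$ then give the same attention to $j\in B_k$, which I denote by $\pi_{k,j}$. For $m\in B_k$, let $F_k(m)=\sum_{j\leq m}\pi_{k,j}$.
\item A ranked network is \emph{assortative} if $F_l(j)F_k(m)\leq F_l(m)F_k(j)$ for all $k<l$ and all $j<m$ in $B_k$. Less demanding observers then tilt their attention toward less demanding sources.\footnote{This is the reversed hazard rate order; see \citet{shaked}.}
\item A ranked network is \emph{flat} if $\pi_{l,j}=\pi_{k,j}$ for all $k<l$ and $j\in B_k$.
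\end{enumerate}
Uniform networks are flat, and flat networks are assortative. Section~5 gives further examples.

\section{Adoption Dynamics}

Let $A_j(t)$ be the number of periods before $t$ in which $j$ consumed the new product. For $i\in N_k$ with $k\geq2$, the difference $U_i^t(p_n)-U_i^t(p_c)$ is a positive multiple of the \emph{score}
\begin{equation}\label{eq:score}
\sum_j P_{i,j}A_j(t)\Big(\frac{g_j}{a_k}+1+\kappa\Big)-\kappa t .
\end{equation}
The first observation is due to \citet[Lemma~1 and Section~5]{leung}. The Appendix has a short proof that covers every launch date.

\begin{lemma}\label{lem:switch}
On every network, $D^L=N_1$ and $D^t\subseteq D^{t+1}$ for all $t$.
\end{lemma}

Each individual $j$ therefore has an adoption date $T_{(j)}$, possibly infinite, and $A_j(t)=(t-T_{(j)})_+$. On a ranked network, put
\begin{equation*}
w_{k,j}=\pi_{k,j}\Big(\frac{g_j}{a_k}+1+\kappa\Big),\quad W_k=\sum_{j\in B_k}w_{k,j},\quad S_k(t)=\sum_{j\in B_k}w_{k,j}A_j(t)-\kappa t .
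\end{equation*}

\begin{proposition}\label{prop:dates}
On a ranked network, the members of $N_k$ share an adoption date $T_k$, and $L=T_1<T_2\leq\dots\leq T_G\leq\infty$. For $k\geq2$, $S_k(t)>0$ if and only if $t\geq T_k$. The date $T_k$ is finite if and only if $T_{k-1}$ is finite and $W_k>\kappa$, in which case
\begin{equation}\label{eq:rec}
T_k=\max\bigg\{T_{k-1},\ 1+\bigg\lfloor\frac{\sum_{j\in B_k}w_{k,j}T_{(j)}}{W_k-\kappa}\bigg\rfloor\bigg\}.
\end{equation}
Conversely, if a complete network is not ranked, then for some product, aspiration levels and launch date, an individual adopts strictly before another whose aspiration level is at least as high.
\end{proposition}

Among complete networks, the ranked ones are thus exactly those on which diffusion can always be described by falling thresholds of aspiration, as in \citet[Proposition~1]{leung}. On them, the sets of consumers of two products can be compared by inclusion in every period.

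\section{Comparison of Radical and Incremental Innovation}

Fix the individuals, a ranked network and the launch date. I compare the separate diffusion of a radical specification $(g,\kappa)$ and an incremental specification $(g',\kappa')$, meaning throughout that
\begin{equation*}
g_j\geq g'_j\ \text{ for all }j,\qquad \kappa>\kappa' .
\end{equation*}
Primes refer to the incremental innovation. There is a \emph{comeback} if $D^u\subsetneq D'^u$ and $D'^t\subsetneq D^t$ for some $u<t$. By Proposition~\ref{prop:dates}, this is equivalent to $T'_k<T_k$ and $T_l<T'_l$ for some $k<l$. For $k\geq2$, define the ratio of cumulative gains
\begin{equation*}
\rho_k=\frac{\sum_{j\in B_k}\pi_{k,j}\,g'_j}{\sum_{j\in B_k}\pi_{k,j}\,g_j}\in(0,1].
\end{equation*}
It compares the reviews of the two products that group $k$ receives once all more demanding individuals have adopted. The following is the main result.

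\begin{proposition}\label{prop:main}
Suppose that one of the following holds:
\begin{enumerate}
\item the network is ranked and both products have common payoffs;
\item the network is assortative, $g_j$ is weakly decreasing in $j$, and $g'_j/g_j$ is weakly increasing in $j$;
\item the network is flat and $\rho_2\leq\dots\leq\rho_G$.
\end{enumerate}
Then, for all aspiration levels and launch dates, all groups $k<l$ and all integers $h\geq0$,
\begin{equation}\label{eq:main}
T'_k+h<T_k\quad\Longrightarrow\quad T'_l+h\leq T_l .
\end{equation}
In particular, there is no comeback.
\end{proposition}

The case $h=0$ is single crossing. The cases $h>0$ say that the curves still cross at most once when that of the incremental innovation is delayed by $h$ periods. Hence a lead of $d\geq1$ periods never shrinks below $d-1$.\footnote{The loss of one period can occur. Take three individuals in three groups, $s=1$, $L=1$ and $(a_2,a_3)=(3,5)$. With common payoffs, $(g,\kappa)=(4,\frac12)$ and $(g',\kappa')=(3,\frac13)$, the adoption dates are $(1,3,3)$ and $(1,2,3)$.}

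To see why, take an individual who is about to adopt the radical innovation, and ask how he would rate the incremental one. He benefits from its familiarity, but suffers from the reviews that it failed to collect while it was behind. After the crossing this deficit of reviews stops growing, and on a ranked network later adopters give it weakly less weight. The benefit of familiarity, in contrast, applies to a growing stock of experience with the incumbent product. The three conditions ensure that the higher payoff of the radical innovation does not offset this.

On a uniform network, \citet{leung} compares the products through the threshold $\underline H_t$. This is the aspiration level at which someone who has not yet adopted would be indifferent in period $t>L$, with $\underline H_t=-\infty$ if there is no such level. The same method gives a strict comparison of thresholds. Put $\rho_{G+1}=\sum_j g'_j/\sum_j g_j$.

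\begin{corollary}\label{cor:threshold}
Suppose that the network is uniform and $\rho_2\leq\dots\leq\rho_{G+1}$. If $\underline H'_u<\underline H_u$, then in each period $t>u$ either $\underline H'_t<\underline H_t$ or both thresholds are $-\infty$.
\end{corollary}

With common payoffs $\rho_k$ is constant, and both parts of \citet[Proposition~3]{leung} follow.\footnote{In the arXiv version, the second part is obtained by appeal to the argument for the first. That argument uses the fact that the leading product has been ahead in all earlier periods, which is not so after a crossing. The proof of Corollary~\ref{cor:threshold} supplies this step.} The ratio is also constant whenever $g'$ is proportional to $g$, however unequal the gains are.

Proposition~\ref{prop:main} also allows long-run coverage to decide whether a crossing takes place. Let $K$ be the number of groups that eventually adopt. By Proposition~\ref{prop:dates}, it is the largest $k$ such that $W_m>\kappa$ for all $2\leq m\leq k$.

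\begin{corollary}\label{cor:coverage}
Suppose that one of the conditions of Proposition~\ref{prop:main} holds. If $K>K'$, then $D'^t\subseteq D^t$ for all $t$. If $K<K'$, there is a period $\tilde t$ such that $D'^t\subseteq D^t$ for $t<\tilde t$ and $D^t\subseteq D'^t$ for $t\geq\tilde t$.
\end{corollary}

A radical innovation with the larger final market therefore yields weakly more total payoff in every period, so a planner prefers it whatever his patience. When $K=K'$, the comparison takes at most $G-1$ steps of~\eqref{eq:rec} for each product.

The next result shows that the ratios $\rho_k$ are the relevant measure of payoff heterogeneity.

\begin{proposition}\label{prop:payoffs}
Fix a ranked network and two specifications with $\rho_k\neq\kappa'/\kappa$ for $k=2,\dots,G$. There are aspiration levels and a launch date such that all adoption dates are finite and $T_k-T'_k$ has the sign of $\rho_k-\kappa'/\kappa$ for every $k\geq2$. On a uniform network with $s$ small enough, one can take $L=1$.

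Consequently, for a given flat network and given gains, there is no comeback for any similarities, aspiration levels and launch date if and only if $\rho_2\leq\dots\leq\rho_G$.
\end{proposition}

If $\rho_k$ alternates around $\kappa'/\kappa$, the lead can change hands $G-2$ times, which is the most that $G$ groups permit.

\section{The Role of the Social Network}

I first place some familiar networks in the three classes, and then ask whether the classes can be enlarged.

\subsection{Homophily and Opinion Leaders}

In the homophily network of \citet[Section~5.1]{leung}, groups have equal size, and ties have strength $\gamma s$ within groups and $s$ across them. Everyone has the same total weight, so the network is flat.

In his Section~5.2, the tie from anyone else to a member of $N_m$ has a strength $\sigma_m$. Suppose that $\sigma_1\geq\dots\geq\sigma_G>0$, so that demanding individuals are opinion leaders. The total weight of a member of $N_k$ is $1-\sigma_k+\sum_m|N_m|\sigma_m$, which weakly increases in $k$. For $k<l$, the ratio $\pi_{l,j}/\pi_{k,j}$ is then at most one and is the same for all $j\in B_k$, so the network is assortative.

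Next, give the groups positions $z_1<\dots<z_G$ and let $s_{i,j}=s\,e^{-|z_k-z_m|}$ for distinct $i\in N_k$ and $j\in N_m$, as with the exponential similarity of \citet{billot}. By the triangle inequality, the total weights satisfy $d_l\geq e^{-(z_l-z_k)}d_k$ for $k<l$. Hence $\pi_{l,j}/\pi_{k,j}=e^{-(z_l-z_k)}d_k/d_l\leq1$ on $B_k$. This network is assortative for all group sizes and positions.

\subsection{Networks that Allow a Comeback}

Proposition~\ref{prop:main} asks more of the network as it asks less of the payoffs. This trade-off cannot be avoided.

\begin{proposition}\label{prop:networks}
Fix a complete ranked network, and let the similarities, the aspiration levels and the launch date vary.
\begin{enumerate}
\item There is no comeback for any gains with $g_j$ weakly decreasing and $g'_j/g_j$ weakly increasing if and only if the network is assortative.
\item There is no comeback for any gains with $g'_j/g_j$ weakly increasing if and only if the network is flat. If it is not flat, a comeback occurs for some gains with $g'=g/2$.
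\end{enumerate}
\end{proposition}

In the second part, the comeback is driven by a group that has seen few reviews but is then persuaded by a handful of very favorable ones. This group decides mainly on quality, which favors the radical innovation.

Outside the ranked class, a comeback can occur even with common payoffs and with adoption in order of aspiration. Take four individuals in four groups, $L=1$, $s_{2,1}=s_{3,1}=s_{4,2}=1$, and no other ties between distinct individuals. By~\eqref{eq:score}, an individual $k$ who listens to $j$ adopts in the first period $t$ with $t(g/a_k+1-\kappa)>T_{(j)}(g/a_k+1+\kappa)$. Let $(a_2,a_3,a_4)=(4,190,200)$, $(g,\kappa)=(10,0.9)$ and $(g',\kappa')=(1,0.8)$. The adoption dates are $(1,2,13,27)$ and $(1,5,9,45)$. Individual~4 inherits the early lead of the radical innovation from individual~2, whom individual~3 ignores.

\section{Conclusion}

The single crossing of radical and incremental innovation does not depend on equal ties or on equal payoffs. It holds under each of the conditions of Proposition~\ref{prop:main}, and under each of them the incremental innovation keeps its lead in time up to one period. The conditions are exact in the senses of Propositions~\ref{prop:payoffs} and~\ref{prop:networks}. I have not classified every individual combination of a network and payoffs, nor the networks outside the ranked class that exclude comebacks under common payoffs. These questions, and direct competition between the two innovations, remain for future work.

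\newpage
\newpage
\appendix
\section{Proofs}

In the constructions below I specify only $a_2,\dots,a_G$. The level $H_1$ can be any number above $v_L$ that does not exceed a payoff of a new product, and its value does not affect adoption.

\subsection{Proof of Lemma~\ref{lem:switch}}
\begin{proof}
For $i\in N_k$,
\begin{equation*}
U_i^t(p_n)-U_i^t(p_c)=\sum_j s_{i,j}A_j(t)(g_j+a_k)-\kappa a_k\sum_j s_{i,j}\big(t-A_j(t)\big).
\end{equation*}
For $k=1$ and $t\geq L$ this is positive, since $a_1<0\leq g_j+a_1$ and $t-A_j(t)\geq L$. For $k\geq2$, dividing by $a_k\sum_j s_{i,j}$ gives~\eqref{eq:score}, which is negative at $t=L$. Hence $D^L=N_1$.

Suppose that $D^0\subseteq\dots\subseteq D^t$, and let $i\in D^t\cap N_k$ with $k\geq2$. From period $\tau$ to $\tau+1$, the score of $i$ changes by $\sum_{j\in D^\tau}P_{i,j}(g_j/a_k+1+\kappa)-\kappa$. These increments weakly increase for $\tau\leq t$. The score is zero in period $0$ and positive in period $t$, so some increment before $t$ is positive. The increment at $t$ is then positive too, and $i\in D^{t+1}$.
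\end{proof}

\subsection{Proof of Proposition~\ref{prop:dates}}
\begin{proof}
I show by induction that for each $t\geq L$, $D^t=B_m$ for some $m\in\{2,\dots,G+1\}$. This holds at $t=L$. If $D^{t-1}=B_m$, then $B_m\subseteq D^t$, and $A_j(t)=0$ outside $B_m$. A member of a group $k\geq m$ thus has the score $\sum_{j\in B_m}w_{k,j}A_j(t)-\kappa t$. This depends only on $k$ and weakly decreases in $k$, which completes the induction and orders the dates.

For $t\leq T_k$ we have $A_j(t)=0$ outside $B_k$, so $S_k(t)$ is the score of each member of $N_k$. Hence $S_k(t)\leq0$ for $t<T_k$, and $S_k(T_k)>0$ if $T_k$ is finite. As $S_k$ is convex with $S_k(0)=0$, it stays positive after $T_k$. If $W_k\leq\kappa$, it is never positive. If $W_k>\kappa$ and $t\geq T_{k-1}$, then $S_k(t)=(W_k-\kappa)t-\sum_{j\in B_k}w_{k,j}T_{(j)}$, which gives~\eqref{eq:rec}.

For the converse, take $i\in N_k$, $i'\in N_l$ with $k\leq l$, and $j\in B_k$ such that $P_{i,j}<P_{i',j}$. Let $\kappa=\frac12$, let $g_j=L$, and let all other gains be $1$. Fix $a_k<\dots<a_G$ in $(2P_{i,j},2P_{i',j})$. For each $L$, choose $a_2<\dots<a_{k-1}$ below $a_k$ and so small that these groups adopt in period $L+1$. This is possible because the network is complete. In period $t=T_{(j)}+1\leq L+2$, we have $A_j(t)=1$ and $A_m(t)\leq2$ for all $m$. As $L\to\infty$, the scores of $i$ and $i'$ in this period, divided by $L$, converge to
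\begin{equation*}
\frac{P_{i,j}}{a_k}-\frac12<0\qquad\text{and}\qquad\frac{P_{i',j}}{a_l}-\frac12>0 .
\end{equation*}
For large $L$, therefore, $i'$ adopts strictly before $i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

The proof uses two lemmas. A \emph{record} is a list $(x,n,M,M^*,\beta)$ with $x,n>0$, $0<M^*\leq M$ and $\beta\geq0$. Associate with it the numbers
\begin{equation*}
S=\beta M+x-\kappa n,\qquad R=\beta M^*+x-\kappa' n .
\end{equation*}

\begin{lemma}\label{lem:algebra}
Let two records, the second marked by hats, satisfy $S\leq0\leq\hat S$, $R>0$ and
\begin{equation}\label{eq:three}
\hat n\geq n,\qquad \frac{\hat x}{\hat n}\geq\frac xn,\qquad \frac{\hat M^*}{\hat M}\geq\frac{M^*}{M}.
\end{equation}
Then $\hat R\geq R$.
\end{lemma}

\begin{proof}
Let $r=M^*/M\in(0,1]$ and $\psi=r\kappa-\kappa'+(1-r)x/n$. Then $R=rS+n\psi\leq n\psi$, so $\psi>0$. Since $\hat M^*\geq r\hat M$,
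\begin{equation*}
\hat R\geq r\hat S+\hat n\Big(r\kappa-\kappa'+(1-r)\frac{\hat x}{\hat n}\Big)\geq\hat n\psi\geq n\psi\geq R. \qedhere
\end{equation*}
\end{proof}

Now define the score that the incremental innovation would have if it had the history $A_j$ of the radical one:
\begin{equation*}
R_k(t)=\sum_{j\in B_k}\pi_{k,j}A_j(t)\Big(\frac{g'_j}{a_k}+1+\kappa'\Big)-\kappa't .
\end{equation*}

\begin{lemma}\label{lem:hybrid}
Assume one of the conditions of Proposition~\ref{prop:main}. Let $2\leq k\leq l$, $u<T_k$ and $t=T_l<\infty$. If $R_k(u)>0$, then $R_l(t)\geq R_k(u)$.
\end{lemma}

\begin{proof}
Put $\omega_j=\pi_{k,j}A_j(u)$ on $B_k$ and $\hat\omega_j=\pi_{l,j}A_j(t)$ on $B_l$, both being zero elsewhere. Let
\begin{equation*}
x=\sum_j\omega_j,\quad n=u-x,\quad M=\sum_j\omega_jg_j,\quad M^*=\sum_j\omega_jg'_j,\quad\beta=\frac1{a_k},
\end{equation*}
and define the hatted quantities in the same way from $\hat\omega$, $t$ and $a_l$. Then $S=S_k(u)\leq0$, $\hat S=S_l(t)>0$, $R=R_k(u)>0$ and $\hat R=R_l(t)$. The strict inequalities force $x,\hat x>0$. Also $n,\hat n\geq L$, as nobody adopts before period $L$. Both lists are thus records, and it suffices to verify~\eqref{eq:three}.

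We have $A_j(t)\leq A_j(u)+t-u$ for all $j$, $A_j(u)=0$ outside $B_k$, and $\pi_{l,j}\leq\pi_{k,j}$ on $B_k$. Hence $\hat x\leq x+t-u$, that is, $\hat n\geq n$. It remains to prove the other two inequalities.

\medskip\noindent\emph{Condition 3.} Write $\pi_j$ for the common value of $\pi_{m,j}$. Then $x$, $M$ and $M^*$ are the sums over $\tau<u$ of
\begin{equation*}
\sum_{j\in D^\tau}\pi_j,\qquad\sum_{j\in D^\tau}\pi_jg_j,\qquad\sum_{j\in D^\tau}\pi_jg'_j ,
\end{equation*}
and the hatted quantities are the same sums over $\tau<t$. The first term weakly increases in $\tau$. Hence $\hat x/t\geq x/u$, which is the second inequality. For $\tau<L$ all terms vanish. For $L\leq\tau<t$ we have $D^\tau=B_m$, where $m\in\{2,\dots,G\}$ weakly increases in $\tau$, and the ratio of the third term to the second is $\rho_m$. This gives the third inequality.

\medskip\noindent\emph{Conditions 1 and 2.} It is enough to show that
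\begin{equation}\label{eq:means}
\frac{\hat M}{\hat x}\leq\frac Mx\qquad\text{and}\qquad\frac{\hat M^*}{\hat M}\geq\frac{M^*}M .
\end{equation}
Indeed, $S\leq0<\hat S$ and $\hat\beta\leq\beta$ then give
\begin{equation*}
\frac{\hat x}{\hat n}>\frac{\kappa}{1+\hat\beta\hat M/\hat x}\geq\frac{\kappa}{1+\beta M/x}\geq\frac xn .
\end{equation*}
Under condition~1, both parts of~\eqref{eq:means} are equalities. Under condition~2, I use the standard fact that the reversed hazard rate order survives decreasing weights \citep[see][]{shaked}, and prove the form that is needed. The claim is that for every positive weakly decreasing sequence $y_j$ and every individual $m$,
\begin{equation}\label{eq:fosd}
\Big(\sum_{j\leq m}\hat\omega_jy_j\Big)\Big(\sum_{j>m}\omega_jy_j\Big)\leq\Big(\sum_{j\leq m}\omega_jy_j\Big)\Big(\sum_{j>m}\hat\omega_jy_j\Big).
\end{equation}
We may suppose that the left side is positive. Then $m\in B_k$, $A_m(u)>0$ and $F_k(m)\geq F_l(m)>0$. Put $c=F_l(m)/F_k(m)$ and $\lambda=A_m(t)/A_m(u)$.

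The sequence $A_j(u)$ weakly decreases in $j$, and $A_j(t)=A_j(u)+t-u$ whenever $A_j(u)>0$. Hence $A_j(t)\leq\lambda A_j(u)$ for $j\leq m$, and $A_j(t)\geq\lambda A_j(u)$ for $j>m$. By assortativity, $F_l(j)\leq cF_k(j)$ for $j\leq m$, and $F_l(j)-F_l(m)\geq c\,(F_k(j)-F_k(m))$ for $j>m$ in $B_k$. Summation by parts against the nonnegative weakly decreasing sequence $A_j(u)y_j$ now yields
\begin{equation*}
\sum_{j\leq m}\hat\omega_jy_j\leq\lambda c\sum_{j\leq m}\omega_jy_j,\qquad\sum_{j>m}\hat\omega_jy_j\geq\lambda c\sum_{j>m}\omega_jy_j ,
\end{equation*}
which proves~\eqref{eq:fosd}.

By~\eqref{eq:fosd}, the distribution on individuals proportional to $\hat\omega_jy_j$ first-order dominates the one proportional to $\omega_jy_j$. Taking $y_j=1$ and averaging the decreasing sequence $g_j$ gives the first part of~\eqref{eq:means}. Taking $y_j=g_j$ and averaging the increasing sequence $g'_j/g_j$ gives the second.
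\end{proof}

\begin{proof}[Proof of the Proposition]
Fix $h\geq0$, and let $k$ be the first group with $T'_k+h<T_k$. If there is none, there is nothing to prove. Since $T_1=T'_1$, we have $k\geq2$. It suffices to show that $T'_l+h\leq T_l$ for all $l\geq k$, which I do by induction on $l$. The cases $l=k$ and $T_l=\infty$ are immediate. So let $l>k$, $t=T_l<\infty$ and $u=T'_k+h<T_k$.

For $j\in B_k$, put $\delta_j=T'_{(j)}+h-T_{(j)}$. By the choice of $k$, $T_{(j)}\leq T'_{(j)}+h\leq u$. Thus $\delta_j$ is finite and nonnegative, and $A'_j(\tau-h)=A_j(\tau)-\delta_j$ for all $\tau\geq u$. For $j\in B_l\setminus B_k$, the inductive hypothesis gives $A'_j(t-h)\geq A_j(t)$. For $m\geq k$, define
\begin{equation*}
\Delta_m=\sum_{j\in B_k}\pi_{m,j}\,\delta_j\Big(\frac{g'_j}{a_m}+1+\kappa'\Big)-\kappa'h .
\end{equation*}
The network is ranked and $a_l>a_k$, so $\Delta_l\leq\Delta_k$. Moreover,
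\begin{equation}\label{eq:deficit}
0<S'_k(u-h)=R_k(u)-\Delta_k,\qquad S'_l(t-h)\geq R_l(t)-\Delta_l .
\end{equation}

I claim that $R_l(t)\geq R_k(u)$. If $R_k(u)>0$, this is Lemma~\ref{lem:hybrid}. Otherwise, let $k_0\in\{2,\dots,k\}$ be the first group with $T'_{k_0}<T_{k_0}$, and put $u_0=T'_{k_0}$. On $B_{k_0}$ we have $A_j(u_0)\geq A'_j(u_0)$, so $R_{k_0}(u_0)\geq S'_{k_0}(u_0)>0$. Lemma~\ref{lem:hybrid}, applied to $k_0$ and $u_0$, gives $R_l(t)>0\geq R_k(u)$.

The claim and~\eqref{eq:deficit} imply $S'_l(t-h)>0$. By Proposition~\ref{prop:dates}, $T'_l\leq t-h$, as required.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}
\begin{proof}
Let $\pi=s/(1+s(N-1))$, so that $N\pi\leq1$. Someone who has not yet adopted and whose aspiration level is $v_L-1/\beta$ has the score
\begin{equation*}
Q_t(\beta)=\pi\sum_jA_j(t)(\beta g_j+1+\kappa)-\kappa t .
\end{equation*}
For $t>L$ this is affine and strictly increasing in $\beta$. Let $\beta_t$ be the least $\beta\geq0$ with $Q_t(\beta)\geq0$. Then $\underline H_t=v_L-1/\beta_t$, with $1/0=\infty$. As $Q_t(\beta)$ is convex in $t$ and vanishes at $t=0$, $\beta_t$ weakly decreases. Also $Q_t(1/a_k)\geq S_k(t)$, with equality for $t\leq T_k$. So a group $k\geq2$ consumes the new product in period $t$ exactly when $1/a_k>\beta_t$.

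We may take $u$ to be the first period with $\beta'_u<\beta_u$. Then $D'^\tau\subseteq D^\tau$ for $\tau<u$, and $\delta_j=A_j(u)-A'_j(u)\geq0$. Put $\Delta(\beta)=\pi\sum_j\delta_j(\beta g'_j+1+\kappa')$. Let $t>u$ and assume inductively that $\beta'_\tau\leq\beta_\tau$ for $u\leq\tau<t$. Then $D^\tau\subseteq D'^\tau$ in these periods, so $A_j(t)-A'_j(t)\leq\delta_j$.

Form two records as in the proof of Lemma~\ref{lem:hybrid}, now with $\omega_j=\pi A_j(u)$ and $\hat\omega_j=\pi A_j(t)$ for all $j$, and with $\beta=\beta_u$ and $\hat\beta=\beta_t$. Since $\beta_u>\beta'_u\geq0$, we have $S=0\leq\hat S$ and $R-\Delta(\beta_u)=Q'_u(\beta_u)>0$, so $R>0$. The bound $N\pi\leq1$ gives $\hat n\geq n$. The argument for condition~3, with $m$ running up to $G+1$, gives the rest of~\eqref{eq:three}. By Lemma~\ref{lem:algebra},
\begin{equation*}
Q'_t(\beta_t)\geq\hat R-\Delta(\beta_t)\geq R-\Delta(\beta_u)>0 .
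\end{equation*}
Hence $\beta'_t<\beta_t$ or $\beta'_t=\beta_t=0$, which completes the induction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coverage}}
\begin{proof}
Let $K>K'$. If $T'_k<T_k$ for some $k$, then $k\leq K'<K$, and~\eqref{eq:main} gives $T'_K\leq T_K<\infty$, a contradiction. Now let $K<K'$. Then $D^t\subsetneq D'^t$ for large $t$. Take $\tilde t$ to be the first such period, and use the absence of a comeback.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:payoffs}}
\begin{proof}
Put $\mu=\kappa'/\kappa$. I choose numbers $0<b_2<\dots<b_G$ and integers $\tau_k,\tau'_k$ recursively, starting from $\tau_1=\tau'_1=0$. Given the choices for the groups before $k$, let
\begin{equation*}
E_k(\tau)=\sum_{m<k}\ \sum_{j\in N_m}\pi_{k,j}\,g_j\,(\tau-\tau_m)_+ ,
\end{equation*}
and let $\tau_k$ be the least integer with $E_k(\tau_k)>\kappa b_k$. Define $E'_k$ and $\tau'_k$ likewise, using $g'$, $\kappa'$ and the same $b_k$. As $b_k\to\infty$, we have $\tau_k/b_k\to\kappa/\sum_{j\in B_k}\pi_{k,j}g_j$, and similarly for $\tau'_k$. Thus $\tau_k/\tau'_k\to\rho_k/\mu$. Choose $b_k$ so large that $\tau_k-\tau'_k$ has the sign of $\rho_k-\mu$. In doing so, avoid the countably many values for which $E_k(\tau)=\kappa b_k$ or $E'_k(\tau)=\kappa'b_k$ at an integer $\tau$.

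Now set $a_k=b_k/L$. Suppose that $T_m=L+\tau_m$ for all $m<k$ and all large $L$. For fixed $\tau$, $S_k(L+\tau)/L$ converges to $E_k(\tau)/b_k-\kappa$. This limit is negative at $\tau_k-1$ and positive at $\tau_k$, so $T_k=L+\tau_k$ for large $L$. In the same way $T'_k=L+\tau'_k$, and the first claim follows by induction.

Next take a uniform network and $L=1$, and let $\pi=s/(1+s(N-1))$. For small $s$ the numbers
\begin{equation*}
\bar a_k=\frac{\pi\sum_{j\in B_k}g_j}{\kappa-(1+\kappa)\pi|B_k|}
\end{equation*}
and their counterparts $\bar a'_k$ are positive and strictly increasing in $k$. Since $\bar a'_k/\bar a_k\to\rho_k/\mu$ as $s\to0$, we may also assume that $\bar a'_k-\bar a_k$ has the sign of $\rho_k-\mu$. The condition $W_k>\kappa$ is equivalent to $a_k<\bar a_k$. Choose $a_2,a_3,\dots$ in turn, with $a_k$ just below $\min\{\bar a_k,\bar a'_k\}$ and hence above $a_{k-1}$. By~\eqref{eq:rec}, as $a_k$ approaches this minimum, the date of the product with the smaller bound tends to infinity, while the other date stays bounded. This gives the required sign.

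Finally, if $\rho_k>\rho_l$ for some $k<l$, choose the similarities so that $\mu\in(\rho_l,\rho_k)\subseteq(0,1)$ differs from every $\rho_m$. The first claim gives $T'_k<T_k$ and $T_l<T'_l$, which is a comeback. The other direction of the last statement is Proposition~\ref{prop:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:networks}}
\begin{proof}
Both ``if'' statements follow from Proposition~\ref{prop:main}. For the second, note that on a flat network $\rho_k$ is the average of $g'_j/g_j$ over $B_k$ with weights that do not depend on $k$, so it weakly increases.

Suppose that the network is not assortative. Then $F_l(j)/F_l(m)>F_k(j)/F_k(m)$ for some $k<l$ and some $j<m$ in $B_k$. Let $g_i=1$ for $i\leq m$ and $g_i=\varepsilon$ for $i>m$. Let $g'_i=g_i/2$ for $i\leq j$ and $g'_i=g_i$ for $i>j$. These gains have the required monotonicity, and as $\varepsilon\to0$,
\begin{equation*}
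\rho_k\to1-\frac{F_k(j)}{2F_k(m)},\qquad\rho_l\to1-\frac{F_l(j)}{2F_l(m)} .
\end{equation*}
Hence $\rho_k>\rho_l$ for small $\varepsilon$, and Proposition~\ref{prop:payoffs} produces a comeback.

Suppose now that the network is not flat. As it is ranked, there is a group $k\in\{2,\dots,G-1\}$ with
\begin{equation*}
f:=\sum_{j\in B_k}\pi_{k,j}\ >\ \hat f:=\sum_{j\in B_k}\pi_{k+1,j}.
\end{equation*}
Here $f<1$, and $p:=\sum_{j\in N_k}\pi_{k+1,j}>0$ by completeness. For large $L$, let $g_j=L$ on $N_k$ and $g_j=1$ elsewhere, and set
\begin{equation*}
g'=g/2,\qquad\kappa=f,\qquad\kappa'=\tfrac34f-L^{-1/2},\qquad a_k=1,\qquad a_{k+1}=bL .
\end{equation*}
The constant $b>0$ is chosen below. Take $a_2<\dots<a_{k-1}<1$ so small that these groups adopt both products in period $L+1$, and take any increasing values after $a_{k+1}$.

Consider group $k$ first. Let $y^*=(2+f)/(1+f)$ and $\phi(q)=\big(1-\frac{q}{f(3/2+q)}\big)^{-1}$. By~\eqref{eq:rec},
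\begin{equation*}
T_k=y^*L+O(1),\qquad T'_k=\phi(\kappa')L+O(1).
\end{equation*}
At $q=\frac34f$ the function $\phi$ equals $y^*$ and has a positive derivative. So $T_k-T'_k$ is positive and of order $\sqrt L$ for large $L$, and both $T_k/L$ and $T'_k/L$ converge to $y^*$.

Now consider group $k+1$. For $y\geq y^*$, put $\xi(y)=\hat f(y-1)+p(y-y^*)$. Then $(2+f)\xi(y^*)=\hat fy^*<fy^*$. We can therefore fix $y>y^*$ with $(2+f)\xi(y)<fy$. Define
\begin{equation*}
Z=fy-(1+f)\xi(y),\qquad Z'=\tfrac34fy-\big(1+\tfrac34f\big)\xi(y).
\end{equation*}
Then $Z>0$ and $2Z'-Z=\frac12\big(fy-(2+f)\xi(y)\big)>0$. Choose $b$ with $Z<p(y-y^*)/b<2Z'$. In period $t=\lfloor yL\rfloor$, as $L\to\infty$,
\begin{equation*}
\frac{S_{k+1}(t)}L\to\frac{p(y-y^*)}{b}-Z>0,\qquad\frac{S'_{k+1}(t)}L\to\frac{p(y-y^*)}{2b}-Z'<0 .
\end{equation*}
For large $L$ we thus have $T'_k<T_k$ and $T_{k+1}\leq t<T'_{k+1}$, which is a comeback.
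\end{proof}

\end{document}
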